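# Overlapping Hypotheses and the Learnability of Unions of Disjoint Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether overlapping rectangles are needed to learn a union of $k$ pairwise-disjoint rectangles over $\{0,\ldots,n-1\}^d$ with equivalence queries. We show three main results: (1) In dimension $\binom k2$, a learner whose hypotheses have $M$ rectangles, at most $p$ of them through any point, needs $\Omega(n/k)$ queries unless $p\log^2(2M)=\Omega(k)$. So a fast learner with disjoint hypotheses needs $2^{\Omega(\sqrt k)}$ rectangles, and one with polynomially many rectangles needs overlap $\Omega(k/\log^2k)$. (2) For fixed $k$ and $d$, polylogarithmically many queries suffice with $O(k^2)$ rectangles of overlap $2k+1$, and also with $2^{k-1}$ disjoint rectangles. (3) Unions separated by a decision tree of bounded rank are polynomial time learnable with disjoint hypotheses.

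## 1 Introduction

We study the form that hypotheses must take when a union of disjoint rectangles is learned from counterexamples. Chen and Homer [CH] gave polynomial time algorithms for three classes over the domain $[0,n-1]^d$: unions of two disjoint rectangles, unions whose projections on one unknown dimension are pairwise-disjoint, and arbitrary unions in constant dimension. The last two algorithms issue unions of pairwise-disjoint rectangles. The first issues two rectangles that may overlap, although those of the target do not.

This suggests a question which, as far as we know, has not been considered. *If the rectangles of the target are disjoint, must the rectangles of the hypotheses ever overlap, and by how much?*

To make it precise, say that a list of rectangles has *overlap* at most $p$ if no point lies in more than $p$ of them. Define

$$U(M,p)=\{P_1\cup\cdots\cup P_M \mid P_1,\ldots,P_M \text{ are rectangles with overlap at most } p\}.$$

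Empty rectangles are allowed. Our target class is $DU_k=U(k,1)$. We ask for which $M$ and $p$ it can be learned with hypotheses from $U(M,p)$ and with a number of queries polylogarithmic in $n$. Representing the target is no obstacle, since $M=k$ and $p=1$ suffice for that.

Unions of rectangles have been studied under several other conditions. In constant dimension they are polynomial time learnable with equivalence queries ([CH], [BGGM], [MW]). When membership queries are added, Bshouty, Goldberg, Goldman and Mathias [BGGM] use hypotheses of $O(kd\log k)$ rectangles, and Bshouty and Burroughs [BB] relate the size of the hypotheses to approximation algorithms. Beimel and Kushilevitz [BK] learn $DU_k$ in polynomial time in any dimension, with membership queries and without requiring the hypotheses to be unions of rectangles. Black, Mazumdar, Saha and So [BMSS] compare overlapping, disjoint and tree-structured families in a model with label queries.

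For equivalence queries alone, Angluin [A] proved that DNF formulas are not polynomially learnable by DNF formulas. Hellerstein, Kletenik, Sellie and Servedio [HKSS] sharpened this to a trade-off between the size and the number of the queries. Those bounds concern overlapping terms over the Boolean cube, and do not address the dependence on $n$.

In Section 4 we show that overlap is necessary. Unless $k<525\,p(\log M+5)^2$, the learner needs $\Omega(n/k)$ queries, whatever its computing power. This holds even when the target is a known union translated by an unknown amount along the diagonal.

In Section 5 we show that $O(k^2)$ rectangles of overlap $2k+1$ suffice. Hence the overlap required of hypotheses with polynomially many rectangles is $k$, up to a factor $O(\log^2k)$. In Section 6 we show that $2^{k-1}$ disjoint rectangles suffice. The number of disjoint rectangles required is therefore between $2^{\Omega(\sqrt k)}$ and $2^{k-1}$; we do not close this gap. In Section 7 we extend the polynomial time results of [CH], with disjoint hypotheses, to all unions separated by a decision tree of bounded rank.

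The lower bound follows Angluin's method of approximate fingerprints [A]: we show that every hypothesis errs at a point on which nearly all targets agree. The targets are a threshold version of the sink function of Chattopadhyay, Mande and Sherif [CMS]. The main work is to find the point. For this we combine a probabilistic argument with a topological balancing argument, whose idea comes from the work of Tardos [T] and Kaiser [K] on piercing unions of intervals.

## 2 The Learning Model

We write $[i,j]$ for $\{i,\ldots,j\}$, which is empty if $i>j$. The domain is $[0,n-1]^d$ with $n\ge2$, and a *rectangle* is a product of $d$ intervals. Logarithms have base 2.

The environment fixes a target $C$. In each *equivalence query* the learner presents a hypothesis $H$ as a list of rectangles. If $H=C$ the process ends. Otherwise the environment returns a *counterexample* (CE) of its choice, which is either a *positive* one (PCE) in $C-H$ or a *negative* one (NCE) in $H-C$. An algorithm is polynomial if its running time is polynomial in $k$, $d$ and $\log n$.

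We use Ramsey's theorem and the following three results.

**Fact 2.1** (Chen and Maass [CM]). *A deterministic algorithm learns one rectangle, with single rectangles as hypotheses, using $O(d^2\log n)$ queries and time $poly(d,\log n)$.*

**Fact 2.2** (Knaster, Kuratowski and Mazurkiewicz [KKM]). *Let $\Delta=\{\lambda\in\mathbb R^r\mid\lambda_i\ge0,\ \sum_i\lambda_i=1\}$, and let $A_1,\ldots,A_r\subseteq\Delta$ be closed. Suppose that every $\lambda\in\Delta$ lies in some $A_i$ with $\lambda_i>0$. Then the sets $A_i$ have a common point.*

**Fact 2.3** (Motzkin and Straus [MS]). *Let a finite graph have vertex set $\Omega$, independence number $s$, and nonnegative vertex weights $\mu$. Then the sum of $\mu(\omega)\mu(\omega')$ over all ordered pairs of equal or adjacent vertices is at least $\mu(\Omega)^2/s$.*

## 3 The Moving Tournament

In this section we define the hard targets and the points that the environment will use. Let $k\ge2$, $r=\lfloor k/2\rfloor$ and $d\ge\binom k2$. Call the elements of $[1,2r]$ *vertices* and the pairs $uv$ with $u<v$ *edges*. Assign one dimension to each edge.

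The targets will not depend on the remaining dimensions, and all our points will be zero in them. Restricting a hypothesis to such points increases neither its size nor its overlap. We may therefore ignore those dimensions.

For $t\in[1,n-1]$ and a vertex $v$, define

$$T_t(v)=\{x\mid x_{uv}<t\text{ for all }u<v,\ \ x_{vw}\ge t\text{ for all }w>v\},\qquad T_t=\bigcup_vT_t(v).$$

For $u<v$, the dimension $uv$ separates $T_t(u)$ from $T_t(v)$. Thus $T_t\in DU_k$. One may think of $x$ as a tournament that changes with the time $t$. The vertex $u$ beats $v$ up to time $x_{uv}$ and loses to it afterwards, and $x\in T_t$ if some vertex beats all the others at time $t$.

We now construct tournaments that have a winner at nearly all times, while the winner changes up to $r-1$ times. Divide the vertices into *layers* $\{2i-1,2i\}$, $i\in[1,r]$.

- A *schedule* $a$ is a sequence of integers $0=a_0\le a_1\le\cdots\le a_r=n-1$.
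- A *selection* $\sigma$ picks one vertex $\sigma_i$ from each layer $i$.
- A *coin vector* $\xi$ has one bit $\xi_{uv}$ for each edge.

If $a_{i-1}<a_i$, we call $\sigma_i$ the *leader* of layer $i$. Otherwise the layer has no leader. For a leader $v=\sigma_i$ set

$$lo(v)=a_i-1,\qquad hi(v)=a_{i-1}.$$

For every other vertex set $lo(v)=0$ and $hi(v)=n-1$. Define the point $x=x(a,\sigma,\xi)$ by

$$x_{uv}=\begin{cases}lo(u)&\text{if }\xi_{uv}=0,\\ hi(v)&\text{if }\xi_{uv}=1.\end{cases}$$

Finally, let $y(\xi)=(n-1)\xi$, which is a corner of the domain.

**Property 3.1.**

(i) *$x(a,\sigma,\xi)\in T_t$ for all but at most $r$ values of $t$.*

(ii) *If $r\ge3$ and $\xi$ is uniformly random, then $y(\xi)$ lies in some $T_t$ with probability less than $1/4$.*

**Proof.** (i) We have $lo(u)\le hi(v)$ for every edge $uv$. This is clear unless both ends are leaders. In that case their layers satisfy $i<j$, and $a_i-1<a_{j-1}$. Hence $lo(u)\le x_{uv}\le hi(v)$.

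Let $t\notin\{a_1,\ldots,a_r\}$. Then $a_{i-1}<t<a_i$ for some $i$. The leader $v=\sigma_i$ has $hi(v)<t\le lo(v)$, so $x\in T_t(v)$.

(ii) The condition $y(\xi)\in T_t(v)$ prescribes the $2r-1$ coins at $v$ and does not depend on $t$. The probability is thus at most $2r\cdot2^{-(2r-1)}<1/4$. □

A fast learner must accept the points in (i) and reject most of the points in (ii). The union of $r+1$ different targets does this, but its rectangles overlap. We show next that every short list of rectangles that does this has nearly as much overlap.

## 4 The Need for Overlap

**Theorem 4.1.** *Let $M,p\ge1$, $d\ge\binom k2$, and*

$$k\ge525\,p\,(\log M+5)^2.$$

*Then any algorithm that learns $DU_k$ with hypotheses from $U(M,p)$ can be forced to receive at least $\lfloor2(n-2)/k\rfloor$ CE's. This remains true if the target is known to be one of $T_1,\ldots,T_{n-1}$.*

**Corollary 4.2.** *Let $d\ge\binom k2$, and suppose that an algorithm learns $DU_k$ with fewer than $\lfloor2(n-2)/k\rfloor$ CE's.*

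(i) *If its hypotheses are unions of disjoint rectangles, then some hypothesis has more than $2^{\sqrt k/23-5}$ rectangles.*

(ii) *If its hypotheses have $poly(k)$ rectangles, then some hypothesis has overlap $\Omega(k/\log^2k)$.*

**Proof of Corollary 4.2.** Let $M$ and $p$ be the largest size and the largest overlap that the algorithm uses. By Theorem 4.1, $k<525\,p(\log M+5)^2$. This gives (ii). It gives (i) because $525<23^2$. □

**Proof of Theorem 4.1.** We will prove the following statement.

$(*)$ *Every $H\in U(M,p)$ either contains a point that lies in no $T_t$, or omits a point that lies in all but at most $r$ of the $T_t$.*

Given $(*)$, the environment answers each query with such a point. Each answer fails to be a CE for at most $r$ values of $t$. After $\lfloor(n-2)/r\rfloor$ queries there is still a target $T_t$ for which all the answers were CE's. Since $r\le k/2$, the theorem follows.

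Fix $H\in U(M,p)$ and discard its empty rectangles. Let

$$b=\lceil\log_{4/3}(16M)\rceil\le2.41(\log M+5).$$

Consider a rectangle $P=\prod_{uv}[\alpha_{uv},\beta_{uv}]$ of $H$. We say that $P$ *backs* the vertex $v$ if $\alpha_{vw}>0$ for some $w>v$, or $\beta_{uv}<n-1$ for some $u<v$. Let $B(P)$ be the set of vertices backed by $P$.

Given a schedule $a$ and a selection $\sigma$, we say that an edge $uv$ is *critical* for $(P,a,\sigma)$ if $lo(u)<\alpha_{uv}$ or $hi(v)>\beta_{uv}$. If $x(a,\sigma,\xi)\in P$, then the coin of every critical edge is forced:

$$lo(u)<\alpha_{uv}\ \Rightarrow\ \xi_{uv}=1,\qquad\qquad hi(v)>\beta_{uv}\ \Rightarrow\ \xi_{uv}=0.\tag{1}$$

Call the pair $(\sigma,\xi)$ *good* if the following holds for every schedule $a$ and every rectangle $P$ of $H$ containing $x(a,\sigma,\xi)$: $|B(P)|\le b$, and at most $8b$ edges are critical for $(P,a,\sigma)$. The condition refers to all schedules at once, because the schedule will be chosen last.

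**Claim 4.3.** *A uniformly random pair $(\sigma,\xi)$ is good with probability at least $15/16$.*

**Proof.** Since $M(3/4)^b\le1/16$, it suffices to show that a fixed $P$ violates the condition with probability at most $(3/4)^b$. Let $s=|B(P)|$. We consider two cases.

*Case 1: $s>b$.* For each $v\in B(P)$ fix one edge through which $P$ backs $v$. Suppose that $x(a,\sigma,\xi)\in P$ for some $a$. If $v\in B(P)$ is not picked by $\sigma$, then $lo(v)=0$ and $hi(v)=n-1$. So (1) forces the coin of its edge to a value that does not depend on $a$. If two such vertices use the same edge, they are its two ends and force opposite values.

Hence, if $\sigma$ picks $z$ vertices of $B(P)$, the probability over $\xi$ is at most $2^{z-s}$. Let $s_i\in\{0,1,2\}$ be the number of vertices of $B(P)$ in layer $i$. Averaging over $\sigma$ gives the bound

$$2^{-s}\prod_{i=1}^r\Big(1+\frac{s_i}2\Big)\le2^{-s}(3/2)^s\le(3/4)^b.$$

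*Case 2: $s\le b$.* For each $v\in B(P)$ form two lists. The first contains the edges $vw$, $w>v$, in decreasing order of $\alpha_{vw}$. The second contains the edges $uv$, $u<v$, in increasing order of $\beta_{uv}$. These lists depend only on $P$.

For any $a$ and $\sigma$, the inequality $lo(v)<\alpha_{vw}$ implies $v\in B(P)$, and it holds on an initial segment of the first list of $v$. In the same way, $hi(v)>\beta_{uv}$ implies $v\in B(P)$ and holds on an initial segment of the second list.

Suppose that $P$ violates the condition. By (1), there are initial segments of total length exactly $8b$, with coins 1 on the segments of first lists and coins 0 on the segments of second lists. There are at most $2b$ lists, so the lengths can be chosen in at most $\binom{10b}{2b}\le(5e)^{2b}$ ways. Each choice has probability $2^{-8b}$, or probability zero if some edge occurs twice. The total is at most $(25e^2/256)^b\le(3/4)^b$. □

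By Markov's inequality, for at least half of all $\xi$ the pair $(\sigma,\xi)$ is good for at least $7/8$ of all $\sigma$. Our assumption on $k$ gives $r\ge3$. So by Property 3.1 (ii) we can fix such a $\xi$ for which $y=y(\xi)$ lies in no $T_t$. From now on we call $\sigma$ good if $(\sigma,\xi)$ is good.

Assume that $(*)$ fails for $H$. Then $y\notin H$, and by Property 3.1 (i), $H$ contains every point $x(a,\sigma,\xi)$.

A *state* is a pair $\omega=(a,\sigma)$ with $\sigma$ good. Let $P(\omega)$ be the first rectangle of $H$ that contains $x(a,\sigma,\xi)$. Define two sets of layers:

$$N(\omega)=\{i\mid\text{layer }i\text{ has a leader, and }P(\omega)\text{ backs it}\},$$

$$W(\omega)=N(\omega)\cup\{i\mid\text{layer }i\text{ contains an end of an edge critical for }(P(\omega),a,\sigma)\}.$$

Since $\sigma$ is good, $|N(\omega)|\le b$ and $|W(\omega)|\le17b$.

**Claim 4.4.** *$N(\omega)\ne\emptyset$ for every state $\omega$.*

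**Proof.** Suppose that $P=P(\omega)$ backs no leader. Let $x=x(a,\sigma,\xi)$, and consider an edge $uv$ with $\xi_{uv}=0$, so that $y_{uv}=0$. If $u$ is a leader, then $\alpha_{uv}=0$. If it is not, then $x_{uv}=0$. In both cases $y_{uv}\in[\alpha_{uv},\beta_{uv}]$. When $\xi_{uv}=1$, the same argument applies to $v$ and the value $n-1$. Thus $y\in P\subseteq H$, a contradiction. □

We say that two states $\omega,\omega'$ *interfere* if $N(\omega)\cap W(\omega')\ne\emptyset$ or $N(\omega')\cap W(\omega)\ne\emptyset$. By Claim 4.4, every state interferes with itself.

**Claim 4.5.** *Let $\omega=(a,\sigma)$ and $\omega'=(a',\sigma')$ be states with $|a_i-a'_i|\le1$ for all $i$. If they do not interfere, then $P(\omega)$ and $P(\omega')$ are different rectangles with a common point.*

**Proof.** We use primes for the objects belonging to $\omega'$.

Suppose first that $P=P'$. Take $i\in N$ and let $v=\sigma_i$. If $v$ is a leader in $\omega'$, then $i\in N'$. Otherwise $lo'(v)=0$ and $hi'(v)=n-1$, so an edge through which $P$ backs $v$ is critical in $\omega'$. In both cases $i\in N\cap W'$, a contradiction.

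Suppose next that $P\cap P'=\emptyset$. By symmetry we may assume that $\beta'_{uv}<\alpha_{uv}$ for some edge $uv$. Then $P$ backs $u$ and $P'$ backs $v$. Let $i\le j$ be the layers of $u$ and $v$, and consider the conditions

$$\text{(A)}\quad lo(u)\ge\alpha_{uv},\qquad\qquad\text{(B)}\quad hi'(v)\le\beta'_{uv}.$$

The two states use the same coins. If $\xi_{uv}=0$, then (A) holds because $x\in P$. If $\xi_{uv}=1$, then (B) holds because $x'\in P'$.

Condition (A) implies $lo(u)>0$, so $u$ is a leader in $\omega$ and $i\in N$. Likewise (B) implies that $v$ is a leader in $\omega'$ and $j\in N'$.

If only (A) holds, then $uv$ is critical in $\omega'$, so $i\in N\cap W'$. If only (B) holds, then $j\in N'\cap W$ in the same way. If both hold, then

$$a'_{j-1}=hi'(v)\le\beta'_{uv}<\alpha_{uv}\le lo(u)=a_i-1\le a'_i.$$

This forces $j-1<i$, so $i=j\in N\cap N'$. In every case the states interfere, a contradiction. □

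It remains to find many states with nearly equal schedules, no two of which interfere. For $\lambda$ in the simplex $\Delta$ of Fact 2.2, choose a selection $\sigma$ and a real number $0\le Z<1$ uniformly and independently. Define the schedule

$$a_i=\lfloor(n-1)(\lambda_1+\cdots+\lambda_i)+Z\rfloor,\qquad i\in[0,r].$$

Any two schedules obtained from the same $\lambda$ differ by at most 1 in each entry. Let

$$q_i(\lambda)=\Pr[\sigma\text{ is good and }i\in N(a,\sigma)].$$

**Claim 4.6.** *There is a $\lambda\in\Delta$ such that $q_i(\lambda)\le b/r$ for all $i$.*

**Proof.** For real $c,c'$, the numbers $\lfloor c+Z\rfloor$ and $\lfloor c'+Z\rfloor$ differ with probability at most $|c-c'|$. Hence each $q_i$ is continuous, and the sets

$$A_i=\{\lambda\in\Delta\mid q_i(\lambda)\ge q_j(\lambda)\text{ for all }j\}$$

are closed. Since $1\le|N(\omega)|\le b$, we have $7/8\le\sum_iq_i(\lambda)\le b$.

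If $\lambda_i=0$, then layer $i$ never has a leader, so $q_i(\lambda)=0$. The largest $q_i(\lambda)$ is positive, and therefore has $\lambda_i>0$. By Fact 2.2 the sets $A_i$ have a common point. At that point all the $q_i$ are equal, and their sum is at most $b$. □

Fix this $\lambda$. Let $\Omega$ be the set of states that occur with positive probability, and let $\mu(\omega)$ be the probability of $\omega$. Then $\mu(\Omega)\ge7/8$. The sum of $\mu(\omega)\mu(\omega')$ over all ordered pairs of interfering states is at most

$$2\sum_{\omega'\in\Omega}\mu(\omega')\sum_{i\in W(\omega')}q_i(\lambda)\le\frac{34b^2}r.$$

By Fact 2.3 there are $s$ states in $\Omega$, no two of which interfere, where

$$s\ge\frac{49}{64}\cdot\frac r{34b^2}>\frac r{45b^2}.$$

By Claim 4.5 their rectangles are distinct and intersect pairwise. Pairwise intersecting intervals have a common point, and hence so do pairwise intersecting rectangles. Thus $s\le p$, and

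$$r<45\,pb^2\le262\,p(\log M+5)^2.$$

Since $k\le2r+1$, we obtain $k<525\,p(\log M+5)^2$, contrary to our assumption. This proves $(*)$ and the theorem. □

**Remark 4.7.** *Randomization does not help.* Choose $t$ uniformly, and let the environment return the point given by $(*)$ whenever it is a CE. For each fixed choice of the learner's random bits, it does so on all of the first $q$ queries except for at most $qr$ values of $t$. So the learner succeeds within $q$ queries with probability at most $qr/(n-1)$.

## 5 Hypotheses of Linear Overlap

We now show that Corollary 4.2 (ii) is optimal up to a factor $O(\log^2k)$. We follow the standard plan of making every CE eliminate a fixed fraction of the remaining candidates (see [BCGS]). The repeated halving below is the device used in the same-type lemma of Bárány and Valtr [BV].

**Theorem 5.1.** *The following hold with hypotheses from $U(k(2k+1),\,2k+1)$.*

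(i) *$DU_k$ is learnable with $O(\log n)$ queries, where the constant depends only on $k$ and $d$.*

(ii) *The class $\{T_1,\ldots,T_{n-1}\}$ is learnable in polynomial time with $O(k\log n)$ queries.*

**Proof.** Describe $k$ rectangles $C_1(c),\ldots,C_k(c)$ by the vector $c\in[0,n-1]^D$ of their $D=2kd$ endpoints. Let $V$ be the set of vectors that describe pairwise-disjoint rectangles and agree with all CE's so far. Put $L=2k+1$.

We call nonempty sets $V_1,\ldots,V_L\subseteq V$ a *chain* if each of the $D$ endpoints is monotone along them. That is, either all its values on $V_j$ are at most all its values on $V_{j'}$ whenever $j<j'$, or the same holds with "at least". Given a chain, the learner issues the union of the rectangles

$$R_{i,j}=\bigcap_{c\in V_j}C_i(c),\qquad i\in[1,k],\ j\in[1,L].$$

For fixed $j$ these are disjoint, so the overlap is at most $L$.

**Claim 5.2.** *Every CE eliminates all members of some $V_j$.*

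**Proof.** An NCE in $R_{i,j}$ eliminates $V_j$. Let $x$ be a PCE, and suppose that each $V_j$ has a member $c_j$ whose union contains $x$. Since $L>2k$, there are $j<j'<j''$ and $i$ such that $x$ lies in $C_i(c_j)$, $C_i(c_{j'})$ and $C_i(c_{j''})$. Every endpoint of every $c\in V_{j'}$ lies between the corresponding endpoints of $c_j$ and $c_{j''}$. Hence $x\in R_{i,j'}$, and $x$ is not a PCE. □

(i) Choose $Q$ so that every coloring of the pairs from $[1,Q]$ with $2^D$ colors has a homogeneous set of size $L$. Start with $Q$ copies of $V$. For each pair of copies and each endpoint in turn, take a median of that endpoint on each of the two current sets. The set with the smaller median keeps its members at or below its median. The other keeps its members at or above its median. Ties are broken arbitrarily.

Each set retains at least a fraction $\varepsilon=2^{-D(Q-1)}$ of $V$. Color each pair of sets by the $D$ directions in which they are now ordered. A homogeneous set of size $L$ is a chain. By Claim 5.2, each CE multiplies $|V|$ by at most $1-\varepsilon$. So there are at most $\varepsilon^{-1}D\ln n$ CE's.

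(ii) Let $V$ contain only the descriptions of the remaining $T_t$. Their endpoints are monotone in $t$. While $|V|\ge L$, divide $V$ into $L$ consecutive blocks of size at least $|V|/(2L)$. These form a chain. When $|V|<L$, try the remaining targets one at a time. This takes $O(k\log n)$ queries.

A point belongs to $T_t$ on at most $k$ intervals of values of $t$. So $V$ can be stored as polynomially many intervals, and each hypothesis can be computed in polynomial time. □

Take $d=\binom k2$ and $n=2^k$. The targets $T_t$ are unions of disjoint rectangles, and they are polynomial time learnable with overlapping hypotheses. By Theorem 4.1, learning them with disjoint hypotheses takes time $2^{\Omega(\sqrt k)}$.

## 6 Hypotheses without Overlap

Chen and Homer learn $DU_2$ with $O(d^5\log^2n)$ queries and two possibly overlapping rectangles. In this section we show that overlap can be avoided for every fixed $k$.

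A *comparison tree* is a binary tree with a test $x_j<\theta$, $\theta\in[0,n]$, at each internal node and a rectangle at each leaf. It accepts $x$ if $x$ lies in the rectangle of the leaf that $x$ reaches. A comparison tree with $s$ leaves defines a union of $s$ disjoint rectangles. Ordinary decision trees are the case in which each leaf holds the empty set or the whole domain.

We say that a deterministic algorithm for a class has *budget* $m$ if it always receives fewer than $m$ CE's. We will run copies of such algorithms on CE's that need not fit any concept of the class. A copy *fails* if it receives $m$ CE's, or does not produce its next hypothesis within its time and size bounds. As with the witnesses of [CH], a failure proves that no concept of the class agrees with the CE's given to that copy.

Let $m_0=O(d^2\log n)$ be the budget in Fact 2.1, and let $\ell=\lceil\log n\rceil$.

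**Theorem 6.1.** *Fix a binary tree with $s$ leaves and depth $h$. The comparison trees of this shape are learnable with hypotheses from $U(s,1)$ and budget $(2d(\ell+1))^hm_0$. The running time is polynomial in this bound.*

**Corollary 6.2.** *For every fixed $k$, $DU_k$ is polynomial time learnable with $O(d^{k+1}\log^kn)$ queries, using unions of $2^{k-1}$ disjoint rectangles as hypotheses. In particular, two disjoint rectangles are learnable by two disjoint rectangles with $O(d^3\log^2n)$ queries.*

**Proof of Corollary 6.2.** Choose a test that separates two of the $k$ rectangles. On each side of it, the target agrees with a union of $k-1$ of its rectangles. By induction the target is given by a complete comparison tree of depth $k-1$. Apply Theorem 6.1. □

**Proof of Theorem 6.1.** We use induction on $h$. The case $h=0$ is Fact 2.1. Suppose that the shapes of the two subtrees of the root have algorithms with budget $m$.

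**Learning Algorithm SPLIT**

**Stage $j$, for $j=1,\ldots,d$.** Let $I=[0,n]$. While $I$ is nonempty, perform the following trial.

(1) Let $g$ be a median of $I$. Start fresh copies of the two algorithms.

(2) Issue the hypothesis of the left copy on $\{x_j<g\}$, together with that of the right copy on $\{x_j\ge g\}$. Give each CE to the copy on its side. Continue until the target is learned or a copy fails.

(3) If the left copy fails, keep only the elements of $I$ below $g$. If the right copy fails, keep only those above $g$.

Let the root test of the target be $x_j<\theta$, and consider stage $j$. If $g\le\theta$, the CE's of the left copy agree with the left subtree, so that copy cannot fail. If $g\ge\theta$, the right copy cannot fail. Hence $\theta$ is never removed from $I$, and the target is learned no later than this stage.

A stage has at most $\ell+1$ trials, and a trial has fewer than $2m$ CE's. The two hypotheses are used on disjoint halfspaces, so all the rectangles remain disjoint. The work per CE is polynomial in $s$, $d$ and $\log n$. □

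By trying all shapes in turn, one learns the comparison trees with $k$ leaves using only $k$ disjoint rectangles, in polynomial time for fixed $k$. Thus the lower bound of Section 4 depends on targets that are disjoint but have no small comparison tree.

## 7 Unions of Bounded Rank

Algorithm SPLIT is exponential in the depth of the tree. We now replace the depth by the *rank* of Ehrenfeucht and Haussler [EH]. A leaf has rank 0. A node whose children have ranks $\rho_1$ and $\rho_2$ has rank $\max(\rho_1,\rho_2)$ if they differ, and rank $\rho_1+1$ if they are equal. A tree with $k$ leaves has rank at most $\log k$.

Boolean decision trees of bounded rank are polynomial time learnable with equivalence queries ([Bl], [S]). Treating the $dn$ tests as Boolean variables gives a running time polynomial in $n$. To make it polynomial in $\log n$, we combine a priority order with the interval halving of [CH].

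Both classes of disjoint unions in [CH] have rank at most 1. So does any union in which each rectangle is separated from all the later ones by one test, even if the dimension of the test changes from one rectangle to the next.

**Theorem 7.1.** *The comparison trees with at most $k$ leaves and rank at most $\rho$ are learnable with hypotheses from $U((2dk)^\rho,1)$ and budget $(11dk^3\ell^2)^\rho m_0$. The running time is polynomial in this bound. In particular, it is polynomial for fixed $\rho$, and it is $(kd\log n)^{O(\log k)}$ for arbitrary trees with $k\ge2$ leaves.*

**Proof.** The case $\rho=0$ is Fact 2.1. Let $\rho\ge1$, and suppose that rank $\rho-1$ has an algorithm with budget $m$.

Put $z_j=x_j$ and $z_{d+j}=n-1-x_j$ for $j\in[1,d]$. Each side of a test then has the form $\{z_j<\theta\}$ with $j\in[1,2d]$ and $\theta\in[0,n]$.

Walk down the target tree, always moving to a child of largest rank. The subtrees left aside, and the final leaf, have rank at most $\rho-1$. We obtain their concepts $F_1,\ldots,F_s$, with $s\le k$, and halfspaces $E_i=\{z_{j_i}<\theta_i\}$, with $\theta_s=n$. The target agrees with $F_i$ on $E_i-(E_1\cup\cdots\cup E_{i-1})$.

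The learner has a requirement $R(i,j)$ for each $i\in[1,k]$ and $j\in[1,2d]$. Lexicographically smaller pairs have higher priority. Each requirement has a set of *marks* $G(i,j)$, initially $\{0,n\}$, and a current mark $g(i,j)$.

A point is *assigned* to the requirement of highest priority for which $z_j<g(i,j)$, if there is one. The points assigned to a given requirement form a rectangle, and these rectangles are disjoint.

**Learning Algorithm PEEL**

**At the start of each stage,** set every $g(i,j)=n$, and give each requirement a fresh copy of the algorithm for rank $\rho-1$. The sets of marks are kept.

**During the stage,** issue the union of the hypotheses of the copies, each restricted to the points assigned to its requirement. On a CE there are two cases.

Case (i). The CE is assigned to $R(i,j)$. Give it to the copy of $R(i,j)$. If that copy fails, lower $g(i,j)$ to the next smaller mark and start a fresh copy. The other copies are left as they are.

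Case (ii). The CE is not assigned, so every $g(i,j)<n$. For each requirement, let $g^+(i,j)$ be the next mark above $g(i,j)$, and add $\lfloor(g(i,j)+g^+(i,j))/2\rfloor$ to $G(i,j)$. Go to the next stage.

**Claim 7.2.** *Whenever Case (ii) occurs, there is an $i\le s$ with $g(i,j_i)<\theta_i<g^+(i,j_i)$.*

**Proof.** Since $\theta_s=n$, there is a least $i$ with $g(i,j_i)<\theta_i$. Current marks only decrease within a stage. So for each $i'<i$ we had $g(i',j_{i'})\ge\theta_{i'}$ throughout the stage. Hence no CE in $E_1\cup\cdots\cup E_{i-1}$ was assigned to $R(i,j_i)$ during the stage.

The copy that $R(i,j_i)$ ran at the mark $g^+(i,j_i)$ has failed. If this mark were at most $\theta_i$, all CE's of that copy would lie in $E_i-(E_1\cup\cdots\cup E_{i-1})$. They would then agree with $F_i$, a contradiction. □

For such an $i$, Case (ii) halves the gap of $G(i,j_i)$ that has $\theta_i$ in its interior. This can happen at most $\ell$ times for each $i$. Hence there are at most $k\ell+1$ stages, and each requirement has at most $k\ell+1$ positive marks. A requirement whose current mark is 0 receives no CE's. The total number of CE's is therefore at most

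$$(k\ell+1)\big(2dk(k\ell+1)m+1\big)<11dk^3\ell^2m.$$

Each hypothesis consists of $2dk$ hypotheses for rank $\rho-1$, restricted to disjoint rectangles. The work per CE is polynomial in $(2dk)^\rho$ and $\log n$. This completes the induction. □
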